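# Optimal Adaptive Control with Binary-Valued Observations up to the Limit of Stabilizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ARX systems whose output is seen only through one binary sensor with a fixed threshold. The noise is Gaussian with known variance, an upper bound on the order is known, and the leading input coefficient is nonzero. The criterion is a long-run average quadratic cost with a constant set point and a positive input weight. We prove that each such system has an optimal cost $J^*$ which no controller beats with positive probability, even if it knows the parameters. This cost is finite exactly when the system is stabilizable and the product of the moduli of its unstable poles is less than 2. We then construct one adaptive controller whose average cost converges almost surely to $J^*$ for every such system. Its parameter estimates are strongly consistent whenever $J^*$ is finite. Open-loop stability, minimum phase, prior parameter bounds and excitation conditions are not assumed. The construction is not computationally efficient and gives no convergence rate.

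## 1. Introduction

### 1.1 Background

Consider the system

$$y_{k+1}+a_1y_k+\dots+a_py_{k-p+1}=b_1u_k+\dots+b_pu_{k-p+1}+w_{k+1},\tag{1}$$

with scalar output $y_k$, input $u_k$, noise $w_k$ and unknown parameter $\theta=(a_1,\dots,a_p,b_1,\dots,b_p)^\top$. The controller receives only

$$s_k=I(y_k\ge c),\qquad k\ge1,\tag{2}$$

and cannot move the threshold $c$. Its performance is measured by

$$J_n=\frac1n\sum_{k=1}^n\ell_k,\qquad \ell_k=(y_k-y^*)^2+\lambda u_{k-1}^2 .\tag{3}$$

With exact output measurements, self-tuning theory gives conditions under which not knowing $\theta$ costs nothing in the long run (Åström and Wittenmark, 1973; Chen and Guo, 1991). We ask whether this remains true under (2).

The regressor now contains hidden random outputs, so the problem is one of nonlinear partially observed control even when $\theta$ is known. The input determines both where the output goes and how informative the next bit is. For an unstable system, a short period of uninformative bits can also be very expensive.

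### 1.2 Related works

Identification with binary sensors was formulated by Wang, Zhang and Yin (2003). Adaptive tracking for finite impulse response models was studied by Guo, Zhang and Zhao (2011) and by Zhao, Guo and Zhang (2013).

Our starting point is Zhang, Zhao and Guo (2021). They obtain optimal adaptive tracking without excitation conditions, provided the regressors are available and bounded, and they point to more general adaptive control problems as a next step. The closest later work is Zhang and Guo (2024), which treats stable, minimum-phase systems with poles. There the noise enters only at the sensor, so the output is a deterministic function of past inputs. Neither result covers process noise passing through hidden autoregressive dynamics, or unstable poles.

In control over a communication channel, the rate needed for stabilization is the logarithm of the product of the unstable pole moduli (Nair and Evans, 2004; Kostina et al., 2018). Those results use a known model and a designed encoder. Recent work on learning over such channels also designs the transmitted messages; see Liu et al. (2026) for ARX identification and Han, Kostina and Hassibi (2026) for online LQR. In (2) there is no encoder to design.

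The use of the input to draw information from a fixed coarse sensor appears, for known models, in Delchamps (1990), in Kreisselmeier (1996) in continuous time, and in Yuceel, Liberzon and Mitra (2026).

We also borrow the following ideas:

- zooming, from Brockett and Liberzon (2000), with the fast zoom-out of Kostina et al. (2018);
- switching through a list of designs, from Mårtensson (1985);
- a minimum-energy quadratic norm, dual to that of Elia and Mitter (2001);
- intrinsic volumes as search potentials, and a cone estimate for them, from Paes Leme and Schneider (2018);
- occupation measures, from Borkar (1988).

### 1.3 Contributions

Assume that the noise is Gaussian with known variance, that $p$ is known, and that $b_1\ne0$ and $\lambda>0$. We prove the following.

- One adaptive controller attains, almost surely and for every parameter, the optimal cost $J^*(\theta)$ available with knowledge of $\theta$. The comparison is with all causal controllers using the same sensor. To our knowledge, this is the first such result for ARX systems with process noise and a fixed binary sensor, even in the stable case.
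- The cost $J^*(\theta)$ is finite exactly when the system is stabilizable and its unstable pole moduli have product less than 2. The boundary case is settled. Thus a fixed comparator on an unknown plant reaches the one-bit data-rate limit.
- On any compact set of parameters satisfying this condition, one controller satisfies a stability estimate for arbitrary disturbance and threshold sequences.

Section 2 gives the algorithm and the theorems, Section 3 the proofs, and Section 4 some examples.

## 2. The main results

### 2.1 Notations and assumptions

**Notations.** We write $|\cdot|$ for Euclidean and operator norms, $\mathbb B$ for the closed unit ball, and $\|\cdot\|_r$ for the $L^r$ norm. The letter $K$ denotes a finite constant that may change between occurrences. Put

$$a(z)=z^p+a_1z^{p-1}+\dots+a_p,\qquad b(z)=b_1z^{p-1}+\dots+b_p .$$

Let $M(\theta)=\prod_i\max(1,|z_i|)$, where the $z_i$ are the roots of $a$ with multiplicity. Define the open set

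$$\mathcal S=\{\theta:\ b_1\ne0,\ \ M(\theta)<2,\ \ a\text{ and }b\text{ have no common root in }|z|\ge1\}.$$

**Assumption 1.** The $w_k$ are independent standard normal variables. (Any known variance can be normalized to one.)

**Assumption 2.** The order bound $p$ and the constants $c$, $y^*$ and $\lambda>0$ are known.

**Assumption 3.** The coefficient $b_1$ is nonzero. Its sign and size are unknown.

A *controller* chooses $u_k$ as a measurable function of $s_1,\dots,s_k$ and of random numbers independent of the noise. It is *deterministic* if it uses no random numbers.

We use the observable realization

$$x_{k+1}=Ax_k+Bu_k+C^\top w_{k+1},\qquad y_k=Cx_k .\tag{4}$$

Here $C=(1,0,\dots,0)$ and $B=(b_1,\dots,b_p)^\top$. The matrix $A$ has first column $-(a_1,\dots,a_p)^\top$, ones on the superdiagonal, and zeros elsewhere. The initial state $x_0\in\mathbb R^p$ is arbitrary. Three facts follow directly from (4).

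**(F1)** For $k\ge p$, $x_k$ is a linear function of $y_k,\dots,y_{k-p+1}$ and $u_{k-1},\dots,u_{k-p+1}$. Hence $\sum_{k\le n}|x_k|^2\le K(|x_0|^2+n+nJ_n)$.

**(F2)** For any controller, starting at $x_0=x$ gives the same $(y_k,u_{k-1})_{k\ge1}$ and $(x_k)_{k\ge p}$ as starting at $0$ and adding $Ax$ to $(w_1,\dots,w_p)^\top$. Under Assumption 1, the laws of these trajectories for different initial states are therefore equivalent.

**(F3)** The left eigenvectors of $A$ for a root $z$ of $a$ are the multiples of $\zeta=(z^{p-1},\dots,z,1)$. They satisfy $\zeta B=b(z)$ and $\zeta C^\top=z^{p-1}$.

**Definition 1.** $J^*(\theta)$ is the infimum of the numbers $J$ for which some initial state and some deterministic controller give $\limsup_nJ_n\le J$ a.s. The controller may depend on $\theta$, and $\inf\emptyset=\infty$.

Randomized controllers would give the same infimum, because their random numbers can be fixed by Fubini's theorem.

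### 2.2 Adaptive control algorithm

**Definition 2.** A *plan* is a finite binary tree of depth at least one with an input value at each internal node. To execute it, apply the input at the current node, read the next bit, and move to the corresponding child, until a leaf is reached. Execution *at scale $L$* multiplies all inputs by $L$. The default scale is 1.

Fix a nonempty compact set $\Theta\subset\mathcal S$. We associate three procedures with it.

**Reset.** Lemma 6 supplies a plan $\Pi$ whose leaves are marked *accept* or *reject*. Take a floor $L_*\ge1$ and a power of two $P$, and call the numbers $2^jL_*$, $j\ge0$, *admissible scales*. Execute $\Pi$ repeatedly, updating its scale by

$$L'=\max(L/2,L_*)\ \text{ after acceptance},\qquad L'=PL\ \text{ after rejection}.\tag{5}$$

A *reset from $L$* starts this procedure at the admissible scale $L$ and stops at the first acceptance at scale $L_*$.

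The *load* of a time interval is the sum of $1+\ell_k$ over it. Lemma 7 chooses $P$ and $L_*$ so that, for all $\theta\in\Theta$, initial states $x$ and admissible $L$, the load $Z$ and final state $x'$ of a reset satisfy

$$\|Z\|_2\le K_2\big(L^2+|x|^4/L^2\big),\qquad \mathbb Ee^{|x'|}\le K_3 .\tag{6}$$

Let $\mathcal M$ be the convex, weakly compact set of probability laws $\mu$ on $\mathbb R^p$ with $\int e^{|x|}d\mu\le K_3$.

**Control cycle.** Let $\pi$ be a plan whose leaves are labelled by admissible scales. Its cycle executes $\pi$ and then resets from the label $L$ of the leaf reached. With $\tau$ the number of steps taken by $\pi$, define

$$q(\pi,\theta)=\sup_{\mu\in\mathcal M}\frac{\mathbb E_{\theta,\mu}\big[\sum_{k=1}^{\tau}\ell_k+K_2(L^2+|x_\tau|^4/L^2)\big]}{\mathbb E_{\theta,\mu}\,\tau},\tag{7}$$

where $\mu$ is the law of the initial state. Enumerate the labelled plans with rational inputs as $\pi^1,\pi^2,\dots$.

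**Experiment cycle.** Draw a standard normal vector $U\in\mathbb R^{p+1}$, apply its entries as inputs, record the $p+1$ bits, and reset from $L_*$.

Enumerate the pairs $(Q_l,\sigma_l)$, where $Q_l\subset\mathbb R^{p+1}$ is a bounded open box with rational corners and $\sigma_l\in\{0,1\}^{p+1}$. Let $f_l(\theta,\mu)$ be the probability that $U\in Q_l$ and the recorded string is $\sigma_l$. Let $\hat f_{l,n}$ be the frequency of this event in the first $n$ experiments. Put $\hat\Theta_0=\Theta$ and

$$\hat\Theta_n=\Big\{\theta'\in\Theta:\ \exists\mu\in\mathcal M,\ \max_{l\le n}|\hat f_{l,n}-f_l(\theta',\mu)|\le\sqrt{2\log(32n^3)/n}\Big\}.\tag{8}$$

Write $Z$ for the load of a cycle. Choose $\Xi_0$ bounding $\mathbb EZ^2$ for an experiment cycle, and $\Xi_j$ bounding $(1+q(\pi^j,\theta))^2\,\mathbb EZ^2$ for the cycle of $\pi^j$. By (6), these bounds can be taken uniform over $\theta\in\Theta$ and initial laws in $\mathcal M$. Set $\Xi=\max(\Xi_0,\Xi_1)$.

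A *stage* for $\Theta$ with initial scale $L^0$ runs as follows.

1. Cycle 0 is a reset from $L^0$.
2. If $i\ge1$ is a perfect square, cycle $i$ is an experiment cycle.
3. Otherwise, let $n$ be the number of experiments in cycles up to $i-2$. Cycle $i$ uses a plan $\pi^j$ minimizing $\sup_{\theta'\in\hat\Theta_n}q(\pi^j,\theta')$ among the indices $j\le i$ with $\Xi_j\le\Xi\sqrt i$.
4. An *alarm* is raised as soon as some $\hat\Theta_n$ is empty, or cycle 0 exceeds $16K_2(L^0)^2$ steps, or a cycle $i\ge1$ exceeds $5i\sqrt\Xi$ steps.

**Algorithm 1.** Fix increasing nonempty compact sets $\Theta^{(j)}$ with union $\mathcal S$, and put $t_1=0$. At time $t_j$, start a new stage for $\Theta^{(j)}$. Its initial scale is the least admissible scale with

$$L^0\ge j^{\,t_j+1}\Big(1+\max_{0\le k<t_j}|u_k|\Big),\tag{9}$$

an empty maximum being zero. The first alarm, if there is one, ends the stage and defines $t_{j+1}$. The estimate $\hat\theta_k$ is a point of the latest set $\hat\Theta_n$ of the current stage.

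### 2.3 Global convergence results

The first theorem describes what can be achieved when the parameter is known.

**Theorem 1.** *Under Assumptions 1–3:*

*(i) Every controller satisfies $\liminf_nJ_n\ge J^*(\theta)$ a.s., from every initial state.*

*(ii) $J^*(\theta)<\infty$ if and only if $\theta\in\mathcal S$.*

The second is our main result.

**Theorem 2.** *Under Assumptions 1–3, Algorithm 1 depends only on $p,c,y^*,\lambda$. For every $\theta$ and every initial state it gives*

$$\lim_{n\to\infty}J_n=J^*(\theta)\quad a.s.$$

*If $\theta\in\mathcal S$, then also $\hat\theta_n\to\theta$ a.s.*

**Remark 1.** By Fatou's lemma, Theorem 1(i) also gives $\liminf_n\mathbb EJ_n\ge J^*(\theta)$ for every controller. Theorem 2 concerns sample paths, and we do not claim convergence of $\mathbb EJ_n$.

The stabilizing part of the construction needs no noise model.

**Theorem 3.** *Let $\Theta\subset\mathcal S$ be compact and let $\gamma>1$. There are a deterministic controller, $K<\infty$ and $\rho\in(0,1)$ with the following property. For every $\theta\in\Theta$, every $x_0$, and arbitrary real sequences $w_k$, $c_k$ unknown to the controller, with $s_k=I(y_k\ge c_k)$,*

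$$|x_k|+|u_k|\le K\Big(1+\rho^k|x_0|^\gamma+\sum_{t=1}^k\rho^{k-t}d_t^\gamma\Big),\qquad d_t=|w_t|+|c_t|.\tag{10}$$

## 3. Proofs of the main results

We begin with two known results. The intrinsic volumes of a nonempty compact convex set $X\subset\mathbb R^p$ are defined by Steiner's formula

$$\operatorname{vol}(X+r\mathbb B)=\sum_{j=0}^p\kappa_{p-j}V_j(X)r^{p-j},$$

where $\kappa_i$ is the volume of the $i$-dimensional unit ball.

**Lemma 1** (Schneider, 2014; Paouris and Pivovarov, 2013, for the last assertion). *$V_j(X)$ is a fixed positive multiple of the mixed volume of $j$ copies of $X$ and $p-j$ copies of $\mathbb B$. It is monotone, Hausdorff continuous, translation invariant, homogeneous of degree $j$, and independent of the ambient dimension. Moreover $V_0=1$, $V_p=\operatorname{vol}$ and $\operatorname{diam}X\le V_1(X)$. If $X\cup Y$ is convex, then $V_j(X)+V_j(Y)=V_j(X\cup Y)+V_j(X\cap Y)$. Linear contractions do not increase $V_j$.*

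**Lemma 2** (Borell, 1974). *There is a universal constant $K_B$ such that $\mathbb E|\xi|^4\le K_B^2(\mathbb E|\xi|^2)^2$ whenever $\xi$ is an affine image of a random vector with log-concave density.*

The next lemma says that one cut almost compensates for a stretch by a factor of two in the same direction.

**Lemma 3.** *Let $e$ be a unit vector, let $S=I+(m-1)ee^\top$ with $1\le m\le2$, and let $\Phi=\sum_{j=0}^p\Lambda^{j^2}V_j$ with $\Lambda>1$. For every nonempty compact convex $X$ there is $h$ such that both sets $X^\pm=\{x\in X:\pm(e^\top x-h)\ge0\}$ are nonempty and*

$$\Phi(SX^\pm)\le(1+p^2/\Lambda)\,\Phi(X).$$

**Proof.** Let $\omega$ be the length of the interval $e^\top X$. If $\omega=0$, then $SX$ is a translate of $X$ and the claim is clear. Assume $\omega>0$, take $h\in e^\top X$, and write $X_t=X\cap\{e^\top x=t\}$. By Lemma 1,

$$V_j(SX^+)+V_j(SX^-)=V_j(SX)+V_j(X_h).\tag{11}$$

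For $1\le j\le p-1$ we bound the right side in two ways.

First, $\mathbb B\subset S\mathbb B$. Mixed volumes are monotone, and applying $S$ to all their arguments multiplies them by $\det S=m$. Hence $V_j(SX)\le2V_j(X)$.

Put $\mathbb B'=\mathbb B\cap e^\perp$ and compare coefficients of $r^{p-1-j}$ in

$$\operatorname{vol}_p(X+r\mathbb B')=\int_{e^\top X}\operatorname{vol}_{p-1}(X_t+r\mathbb B')\,dt .$$

Since $\mathbb B'\subset\mathbb B$, monotonicity of mixed volumes gives $\int V_j(X_t)\,dt\le V_{j+1}(X)$. The set $X$ contains two cones over $X_h$ of total height $\omega$, so this integral is at least $\omega V_j(X_h)/(j+1)$. Thus (11) is at most

$$2V_j(X)+(j+1)V_{j+1}(X)/\omega .$$

Second, a translate of $SX$ lies in $X+[0,\omega e]$. Let $X'$ be the orthogonal projection of $X$ onto $e^\perp$. Then

$$\operatorname{vol}_p(X+[0,\omega e]+r\mathbb B)=\operatorname{vol}_p(X+r\mathbb B)+\omega\operatorname{vol}_{p-1}(X'+r\mathbb B').$$

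Comparing coefficients and using $V_{j-1}(X')\le V_{j-1}(X)$ gives $V_j(SX)\le V_j(X)+\omega V_{j-1}(X)$. Since $X_h\subset X$, (11) is also at most

$$2V_j(X)+\omega V_{j-1}(X).$$

The smaller of the two error terms is at most their geometric mean, so

$$V_j(SX^+)+V_j(SX^-)\le2V_j(X)+\sqrt{(j+1)V_{j-1}(X)V_{j+1}(X)} .$$

For $j=0$ and $j=p$ the left side is at most $2V_j(X)$. Since $\Lambda^{j^2}=\Lambda^{-1}\big(\Lambda^{(j-1)^2}\Lambda^{(j+1)^2}\big)^{1/2}$, summation yields

$$\Phi(SX^+)+\Phi(SX^-)\le(2+p^2/\Lambda)\Phi(X).$$

The sets $X^\pm$ depend continuously on $h\in e^\top X$. At one endpoint $X^+=X$, and at the other $X^-=X$. So some $h$ makes the two terms on the left equal. ∎

**Lemma 4.** *Let $M(\theta)<2$ and let $X^1$ be nonempty, compact and convex. One can choose numbers $h_t$, each depending only on the signs used before step $t$, so that the sets*

$$X^{t+1}=A\{x\in X^t:\pm(Cx-h_t)\ge0\}$$

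*are nonempty and $\operatorname{diam}X^t\to0$ uniformly over all sign sequences.*

**Proof.** Choose $\varrho>1$ so that $\tilde A=\varrho A$ has no eigenvalue on the unit circle and the product $\tilde M$ of its unstable eigenvalue moduli is less than 2. Split the unstable and stable parts as $\tilde A=\operatorname{diag}(A_u,A_s)$, $C=(C_u,C_s)$, and put

$$G_u=\sum_{j\ge1}(C_uA_u^{-j})^\top C_uA_u^{-j},\qquad G_s=\sum_{j\ge0}(A_s^j)^\top A_s^j .$$

Observability gives $G_u>0$. Taking determinants in $A_u^\top G_uA_u=G_u+C_u^\top C_u$ gives $1+C_uG_u^{-1}C_u^\top=\tilde M^2$.

Let $G=\operatorname{diag}((1-\varepsilon)G_u,NG_s)$. Then

$$x^\top(G+C^\top C-\tilde A^\top G\tilde A)x=(C_ux_u+C_sx_s)^2-(1-\varepsilon)(C_ux_u)^2+N|x_s|^2 ,$$

which is nonnegative if $N\ge|C_s|^2/\varepsilon$. Taking $\varepsilon$ small and then $N$ large also gives $m^2:=1+CG^{-1}C^\top<4$.

In coordinates where $G=I$, we have $C=\sqrt{m^2-1}\,e^\top$ for a unit vector $e$, and

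$$|\tilde Ax|^2\le|x|^2+(Cx)^2=|Sx|^2 .$$

Thus $\tilde A$ is $S$ followed by a contraction. Apply Lemma 3 to $\varrho^{t-1}X^t$ to choose $h_t$. By Lemma 1,

$$\varrho^t\operatorname{diam}X^{t+1}\le\Phi(\varrho^tX^{t+1})\le(1+p^2/\Lambda)^t\,\Phi(X^1).$$

It remains to take $\Lambda$ with $1+p^2/\Lambda<\varrho$. ∎

In Lemmas 5 and 6, disturbances and thresholds are arbitrary, as in Theorem 3. *Step $t$* consists of applying $u_{t-1}$ and reading $s_t$. Fix a binary word $W$ that contains every binary word of length $2p$ as a consecutive subword. Observing $W$ bounds the state without knowledge of $\theta$.

**Lemma 5.** *If the bits of some consecutive steps spell $W$, the state at their end has norm at most $K\max_t(|u_{t-1}|+d_t)$, the maximum being over those steps. The constant is uniform on bounded parameter sets.*

**Proof.** There are $g_0,\dots,g_{p-1}$, polynomial in the $a_i$, such that

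$$\Big(\sum_{j<p}g_jz^j\Big)(1+a_1z+\dots+a_pz^p)=\sum_{i<2p}\alpha_iz^i,\qquad\alpha_0=\dots=\alpha_{p-1}=1 .$$

At some time $t$ within the word, $s_{t-i}=I(\alpha_i\ge0)$ for all $0\le i<2p$. Every term $\alpha_i(y_{t-i}-c_{t-i})$ is then nonnegative. By (1),

$$\sum_{i<p}|y_{t-i}-c_{t-i}|\le\sum_{j<p}g_j\Big(\sum_{i=1}^pb_iu_{t-j-i}+w_{t-j}\Big)-\sum_{i<2p}\alpha_ic_{t-i}.$$

This bounds $x_t$ by (F1), and (4) carries the bound to the end of the word. ∎

**Lemma 6.** *For compact $\Theta\subset\mathcal S$ there are a plan $\Pi$ with leaves marked accept or reject, and constants $K_0\ge1$ and $0<\delta\le1/(4K_0)$, with the following properties. Execute $\Pi$ at any scale $L>0$ with any $\theta\in\Theta$. Let $x,x'$ be the initial and final states, and let $D$ be the largest $d_t$ during the execution. Then:*

*(a) $|x'|\le K_0(|x|+L+D)$;*

*(b) acceptance implies $|x'|\le L/4+K_0D$;*

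*(c) if $|x|\le L$ and $D\le\delta L$, the execution accepts.*

**Proof.** Multiplying states, inputs, disturbances and thresholds by the same positive number does not change the bits. So we may take $L=1$.

*A local plan.* Fix $\theta_0\in\Theta$, with matrices $A,B$. Define the forced response by $\xi_0=0$ and $\xi_{t+1}=A\xi_t+Bu_t$. Since $CB=b_1\ne0$, we can choose $u_{t-1}$ so that $C\xi_t=-h_t$, for any $h_t$ determined by earlier bits. For $\theta=\theta_0$ and $d\equiv0$, the sensor then reports $I(CA^tx_0\ge h_t)$.

In the first $|W|$ steps, take $h_t=\mp(|A^t|+1)$ so as to force the word $W$ for all $x_0\in\mathbb B$. In the next $n$ steps, use Lemma 4 with $X^1=A^{|W|+1}\mathbb B$.

Each string of these $n$ bits defines a nonempty compact set $Y\subset\mathbb B$ of initial states satisfying the corresponding closed inequalities, and $A^{|W|+n+1}Y=X^{n+1}$. Pick $\hat x\in Y$ and write $\hat x=\hat x_u+\hat x_s$ along the spectral subspaces for $|z|\ge1$ and $|z|<1$.

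By (F3), $(A,B)$ is stabilizable. Hence the reachable subspace, which is $A$-invariant, contains $\hat x_u$ as well as $\xi_{|W|+n}$. Therefore $p$ further inputs achieve $\xi_N=-A^N\hat x_u$, where $N=|W|+n+p$. For $x_0\in Y$ these inputs give

$$x_N=A^N(x_0-\hat x)+A^N\hat x_s .$$

Fix $n$ so large that this has norm at most $1/4$ for every string. Branches not beginning with $W$ are completed arbitrarily.

We claim that there are a neighborhood $O$ of $\theta_0$ and $\delta_0>0$ such that, for $\theta\in O$, $|x_0|\le1$ and $D\le\delta_0$, the bits begin with $W$ and $|x_N|\le1/2$.

Otherwise there is a sequence of counterexamples with $\theta\to\theta_0$ and $D\to0$. Along a subsequence, the bit string is constant and $x_0$ converges. The limit satisfies the closed inequalities of that string. The first $|W|$ comparisons have margin at least one, so the string begins with $W$. The limit then lies in $Y$, so the limiting final state has norm at most $1/4$. This is a contradiction.

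*A uniform plan.* Cover $\Theta$ by such neighborhoods $O_1,\dots,O_r$, with plans $\pi_1,\dots,\pi_r$ and tolerances $\delta_1,\dots,\delta_r$. The plan $\Pi$ makes up to $r$ trials. Trial $j$ executes $\pi_j$ successively at the scales $R_j,R_j/2,\dots,2^{-n_j}R_j$. If the last of these executions begins with $W$, then $\Pi$ accepts at the end of the trial. If no trial accepts, $\Pi$ rejects.

The constants are chosen recursively, starting with $R_1=1$. By Lemma 5 and (4), acceptance in trial $j$ implies $|x'|\le K(2^{-n_j}R_j+D)$, where $K$ depends only on $\Theta$ and $\pi_j$. Choose $n_j$ with $K2^{-n_j}R_j\le1/4$. Then let $R_{j+1}\ge1$ bound the state after trial $j$ for all $\theta\in\Theta$, $|x|\le1$ and $D\le1$.

For large $K_0$, this gives (b), and (a) holds because the tree is finite. Take $\delta\le1/(4K_0)$ with $\delta\le\min_j\delta_j2^{-n_j}R_j$. Suppose that $|x|\le1$, $D\le\delta$, $\theta\in O_j$, and trial $j$ is reached. By induction, each execution in that trial starts from a state of norm at most its scale. So the trial accepts, which proves (c). ∎

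**Proof of Theorem 3.** Run (5) with a power of two $P$ satisfying $P^{\gamma-1}\ge2(3K_0)^\gamma$. Call one execution of $\Pi$ a *block*, and set

$$\mathcal V(x,L)=\begin{cases}L,&|x|\le L,\\ 2P|x|^\gamma L^{1-\gamma},&|x|>L.\end{cases}$$

Then $\mathcal V\ge\max(|x|,L)\ge1$. We claim that its values before and after a block satisfy

$$\mathcal V'\le\tfrac12\mathcal V+K_1D^\gamma I(D>\delta L)+L_*I(\text{acceptance at scale }L_*),\tag{12}$$

with $K_1$ independent of $L_*\ge1$. There are three cases.

- *The block accepts and $D\le\delta L$.* Then $|x'|\le L/2\le L'$ by (b). So $\mathcal V'=L'$ and (12) holds.
- *The block rejects and $|x|>\max(L,D)$.* Then $L'=PL\le\mathcal V/2$, and $|x'|\le3K_0|x|$ by (a). The choice of $P$ gives $\mathcal V'\le\mathcal V/2$.
- *All other cases.* By (c) we have $D>\delta L$. By (a) or (b), $|x'|+L'\le KD$. Since $L'\ge1$ and $D>\delta$, we get $\mathcal V'\le K_1D^\gamma$.

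Now take $L_*=1$ and initial scale 1. Let $T_\Pi$ be the depth of $\Pi$. Within a block, $|x_k|+|u_k|$ is at most a constant times the sum of the initial $\mathcal V$ and the largest $d_t$ so far in that block. Iterating (12) gives (10) with $\rho=2^{-1/T_\Pi}$. ∎

From here on, Assumptions 1–3 are in force and $c_k=c$.

**Lemma 7.** *With $P$ chosen as above for $\gamma=2$, and $L_*$ large enough, the reset satisfies (6) for all $\theta\in\Theta$.*

**Proof.** Let $\bar D$ be the largest $d_t$ in the $T_\Pi$ steps following the start of a block. It dominates $D$, is independent of the past, and has a fixed law with Gaussian tails. Choose $L_*$ so that

$$K_1\|\bar D^2I(\bar D>\delta L_*)\|_4\le\tfrac14,\qquad\sum_{j\ge0}\mathbb E\big[e^{K_0\bar D}I(\bar D>\delta2^jL_*)\big]\le\tfrac14 .\tag{13}$$

Number the blocks of the reset $0,\dots,N-1$, and let $\mathcal V_i$ be the value at the start of block $i$. By (12), (13), $\mathcal V_i\ge1$ and the conditional Minkowski inequality,

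$$\|\mathcal V_iI(N>i)\|_4\le(3/4)^i\,\mathcal V_0 .$$

In particular $N<\infty$ a.s. The load of block $i$ is at most $K(\mathcal V_i^2+\bar D_i^2)$. Summing $L^2$ norms gives $\|Z\|_2\le K\mathcal V_0^2$, which is the first part of (6).

Call a block *exceptional* if $D>\delta L$. Cut the reset into stretches, each ending with an exceptional block or with the last block. After a nonexceptional acceptance we have $|x'|\le L'$, so the following nonexceptional blocks also accept. Within a stretch, the scale therefore first increases and then decreases, and takes each value at most twice.

By (13), the conditional expectation of $\sum e^{K_0D}I(D>\delta L)$ over one stretch is at most $1/2$. This also bounds the conditional probability that another stretch follows. Hence the expectation of this sum over the whole reset is at most 1. Applying (b) to the last block gives

$$\mathbb Ee^{|x'|}\le e^{L_*/4}\big(e^{K_0\delta L_*}+1\big)=:K_3 .\qquad∎$$

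We record a continuity property. For a fixed tree, fixed labels and initial state $x$, both expectations in (7) are jointly continuous in $\theta$, $x$ and the input values. This follows from dominated convergence, since $\mathbb P(y_k=c)=0$. They are bounded by $K(1+|x|^4)$, locally uniformly in the other variables. The uniform exponential moment on $\mathcal M$ then makes $q$ continuous in $\theta$ and the input values. Likewise, each $f_l(\theta,\mu)$ is jointly continuous, with the weak topology on $\mu$.

The next lemma replaces an arbitrary controller by a finite cycle. The difficulty is that a rare failure of the controller could carry an exponentially large cost. Log-concavity allows us to stop before this happens.

**Lemma 8.** *For $\theta\in\Theta$, $\inf_jq(\pi^j,\theta)\le J^*(\theta)$.*

**Proof.** Let $J>J^*(\theta)$, and take a deterministic controller with $\limsup J_n<J$ a.s. from some initial state.

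Define a reference law $\mathbb P^\circ$ as follows. The initial state is 0. The vector $(w_1,\dots,w_p)$ has density proportional to $e^{-|z|/R}$, where $R=1+|A|$. Later noises are independent standard normals. By (F2), the events $\Omega_T=\{J_T\le J\}$ satisfy $\mathbb P^\circ(\Omega_T)\to1$.

If $x\sim\mu\in\mathcal M$ and the noise is Gaussian, the density of $(w_1,\dots,w_p)^\top+Ax$ is at most

$$K\int e^{-|z-Ax|/R}\,d\mu(x)\le KK_3e^{-|z|/R}.$$

Hence, for the trajectories in (F2),

$$\mathbb P_{\theta,\mu}\le K_4\,\mathbb P^\circ\qquad\text{for all }\mu\in\mathcal M.\tag{14}$$

Put $\bar\ell_k=\ell_k+|x_k|^2$. Under $\mathbb P^\circ$, (F1) gives $\sum_{k=1}^T\bar\ell_k\le K_5T$ on $\Omega_T$. Fix $\eta\in(0,1)$ with $K_B\eta\le1/2$. By averaging, some integer $T'\in[(1-\eta)T,T]$ satisfies

$$\mathbb E^\circ\big[|x_{T'}|^2I(\Omega_T)\big]\le K_5/\eta .$$

Let $\mathcal F_k=\sigma(s_1,\dots,s_k)$ and

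$$\tau=T'\wedge\min\{k\ge0:\mathbb P^\circ(\Omega_T^c\mid\mathcal F_k)>\eta^2\}.$$

Doob's inequality gives $\mathbb P^\circ(\tau<T')\to0$ as $T\to\infty$. Also $\tau\ge p$ for large $T$, since $\mathcal F_p$ has finitely many atoms, all of positive probability. Stopping the controller at $\tau$ defines a plan $\pi$.

On an atom of $\mathcal F_{k-1}$, the inputs $u_0,\dots,u_{k-1}$ are constant, and the atom is a convex polyhedron in the noise variables. The conditional law of $(w_1,\dots,w_k)$ is therefore log-concave, and $\bar\ell_k$ is the squared norm of an affine function of it. On $\{k\le\tau\}\in\mathcal F_{k-1}$, Lemma 2 and the Cauchy–Schwarz inequality give

$$\mathbb E^\circ[\bar\ell_kI(\Omega_T^c)\mid\mathcal F_{k-1}]\le K_B\eta\,\mathbb E^\circ[\bar\ell_k\mid\mathcal F_{k-1}].$$

Since $K_B\eta\le1/2$, the left side is at most $2K_B\eta\,\mathbb E^\circ[\bar\ell_kI(\Omega_T)\mid\mathcal F_{k-1}]$. Summing over $k\le\tau$,

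$$\mathbb E^\circ\Big[I(\Omega_T^c)\sum_{k=1}^\tau\bar\ell_k\Big]\le2K_BK_5\eta T .\tag{15}$$

Consequently,

$$\mathbb E^\circ|x_\tau|^2\le2K_BK_5\eta T+K_5/\eta+K_5T\,\mathbb P^\circ(\tau<T')=2K_BK_5\eta T+o(T).$$

Label each leaf by the least admissible $L$ with $L^2\ge\mathbb E^\circ[|x_\tau|^2\mid\text{leaf}]$. Leaves are also convex polyhedra, so Lemma 2 gives

$$\mathbb E^\circ\big[L^2+|x_\tau|^4/L^2\big]\le L_*^2+(4+K_B^2)\,\mathbb E^\circ|x_\tau|^2 .\tag{16}$$

On $\Omega_T$ we have $\sum_{k\le\tau}\ell_k\le JT$. By (14)–(16), the numerator in (7) is thus at most $JT+K\eta T+o(T)$, uniformly in $\mu$, with $K$ independent of $\eta$ and $T$. The denominator is at least $(1-\eta)T\,(1-K_4\mathbb P^\circ(\tau<T'))$.

Let $T\to\infty$, then $\eta\to0$, then $J\downarrow J^*(\theta)$. By continuity of $q$, the inputs can be taken rational. ∎

**Lemma 9.** *Let $\theta$ and $\theta'$ have nonzero leading input coefficients. If probability laws $\mu_n,\mu'$ satisfy $f_l(\theta,\mu_n)\to f_l(\theta',\mu')$ for every $l$, then $\theta=\theta'$.*

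**Proof.** In an experiment, $(y_t-c)_{t=1}^{p+1}=Y+HU$, where $Y$ is independent of $U$. The matrix $H$ is lower triangular Toeplitz with first column $(CB,CAB,\dots,CA^pB)^\top$, so it is invertible. Use primes for the corresponding objects under $(\theta',\mu')$.

Given $\varepsilon>0$, there is a rational box such that, conditionally on $U$ lying in it, the primed system produces only ones with probability above $1-\varepsilon$. Another box does the same for zeros. The same then holds under $(\theta,\mu_n)$ for large $n$, so the laws of $Y$ are tight.

By (F2), $(Y_1,\dots,Y_p)$ is an invertible affine function of $(w_1,\dots,w_p)^\top+Ax$. So the laws of $Ax$ are tight. Only $Ax$ affects the experiment, so we may project $x$ onto $(\ker A)^\perp$ and pass to a weak limit $\mu$. Then $f_l(\theta,\mu)=f_l(\theta',\mu')$ for all $l$.

The conditional probabilities of bit strings given $U$ are continuous in $U$, so they agree for every $U$. Replace $U$ by $tU$ and let $t\to\infty$. The last bit shows that the last rows of $H$ and $H'$ define the same half-space. By the Toeplitz structure, $H'=\alpha H$ for some $\alpha>0$. The all-ones probabilities now give

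$$\mathbb P(Y\ge-HU)=\mathbb P(Y'/\alpha\ge-HU)\quad\text{for every fixed }U,$$

with coordinatewise inequalities. Hence $Y'$ has the law of $\alpha Y$.

The vector $(Y_1,\dots,Y_p)$ has a positive density. Given this vector, $Y_{p+1}$ is normal with variance one and mean $-\sum_ia_iY_{p+1-i}$ plus a constant. Comparing with $Y'$ gives $\alpha=1$ and $a_i=a_i'$. Finally, $H$ and the $a_i$ determine the $b_i$. ∎

**Lemma 10.** *Consider a stage for $\Theta$, started from any state $x_0$. For the analysis, continue it after alarms, replacing an empty $\hat\Theta_n$ by $\Theta$.*

*(i) If $\theta\notin\Theta$, an alarm occurs a.s.*

*(ii) If $\theta\in\Theta$, then $\limsup J_n\le J^*(\theta)$ and $\sup_{\theta'\in\hat\Theta_n}|\theta'-\theta|\to0$ a.s.*

*(iii) If $\theta\in\Theta$ and $|x_0|\le L^0$, the probability of an alarm is at most $1/2$.*

**Proof.** Let $\hat\mu_n$ be the empirical law of the initial states of the first $n$ experiments. Whatever $\theta$ is, the strong law for bounded martingale differences gives $\hat f_{l,n}-f_l(\theta,\hat\mu_n)\to0$ for all $l$, a.s. on the event that infinitely many experiments occur.

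On that event, take points of the sets (8) along any subsequence, with their associated laws in $\mathcal M$. By compactness of $\Theta\times\mathcal M$, continuity of $f_l$ and Lemma 9, these points converge to $\theta$. If no alarm occurs, all cycles end and all the sets (8) are nonempty, which forces $\theta\in\Theta$. This proves (i).

Now let $\theta\in\Theta$, so that all cycles end a.s. Let $\mathcal G_i$ be generated by the noises and random numbers used before cycle $i$. For $i\ge1$, three facts hold:

- the choice of plan for cycle $i$ is $\mathcal G_{i-1}$-measurable;
- the conditional law $\mu_i$ of its initial state given $\mathcal G_{i-1}$ lies in $\mathcal M$, because cycle $i-1$ ends with a reset;
- its outcome is $\mathcal G_{i+1}$-measurable.

For each $l$, the indicators of the successive experiments, centered by $f_l(\theta,\mu_{r^2})$, $r\ge1$, are therefore martingale differences bounded by one. Since $\mathcal M$ is convex, Azuma's inequality and a union bound over $l\le n$ show that (8) excludes $\theta$ with probability at most $1/(16n^2)$. So $\theta\in\hat\Theta_n$ eventually, and the first part of the proof gives the convergence of $\hat\Theta_n$.

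The loads satisfy $\mathbb EZ_i^2\le\Xi\sqrt i$ for $i\ge1$. If $|x_0|\le L^0$, then $\mathbb EZ_0\le2K_2(L^0)^2$. The alarm probability is then at most

$$\sum_{n\ge1}\frac1{16n^2}+\frac18+\sum_{i\ge1}\frac1{25\,i^{3/2}}<\frac12,$$

which proves (iii).

For a control cycle $i$, let $q_i$ be the value of $q(\cdot,\theta)$ at its plan. Each fixed $\pi^j$ is eventually eligible, so eventually $q_i\le\sup_{\hat\Theta_n}q(\pi^j,\cdot)$. Continuity and Lemma 8 give

$$\limsup_iq_i\le J^*(\theta).\tag{17}$$

Let $T_i$ be the duration of the cycle, and let $\Delta_i$ be its cost minus $q_iT_i$. Put $\Delta_i=0$ for experiment cycles. By (6), (7) and the choice of $\Xi_j$,

$$\mathbb E[\Delta_i\mid\mathcal G_{i-1}]\le0,\qquad\mathbb E\Delta_i^2\le\Xi\sqrt i .$$

The martingale strong law, applied separately to odd and even $i$, gives $\limsup_NN^{-1}\sum_{i\le N}\Delta_i\le0$ a.s.

Also $\sum_r\mathbb EZ_{r^2}/r^2<\infty$. By Kronecker's lemma, the experiments among the first $N$ cycles have total load $o(N)$. Finally, $\sum_i\mathbb EZ_i^2/i^2<\infty$ gives $Z_{N+1}=o(N)$.

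If time $n$ lies in cycle $N+1$, then $N\le n$ and

$$nJ_n\le\sum_{\text{control cycles }i\le N}q_iT_i+o(N).$$

Together with (17), this proves (ii). ∎

**Proof of Theorem 1(i).** By conditioning on its random numbers, we may assume that the controller is deterministic. Suppose that $\mathbb P(J_n\le J)\ge n^{-2}$ for infinitely many $n$. We show that $J^*(\theta)\le J$. The Borel–Cantelli lemma, applied to each rational $J<J^*(\theta)$, then proves the claim.

For such $n$, put $\mathbb P'=\mathbb P(\,\cdot\mid J_n\le J)$. Its relative entropy with respect to $\mathbb P$ is at most $2\log n$. Let $\varepsilon_k$ be the $\mathbb P'$-expected total variation distance between $N(0,1)$ and the $\mathbb P'$-conditional law of $w_{k+1}$ given $w_1,\dots,w_k$. The chain rule and Pinsker's inequality give

$$\frac1n\sum_{k<n}\varepsilon_k\le\sqrt{\frac{\log n}{n}} .\tag{18}$$

Let $\beta_k$ be the $\mathbb P'$-conditional law of $x_k$ given $s_1,\dots,s_k$. Let $m_n$ be the average over $0\le k<n$ of the $\mathbb P'$-laws of $(\beta_k,u_k)$. By (F1), the integrals $\int\big(\int|x|^2d\beta+u^2\big)dm_n$ are bounded. So the $m_n$ are tight, with the weak topology on $\beta$. By lower semicontinuity, a subsequential limit $m$ satisfies

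$$\int\Big(\int(Cx-y^*)^2d\beta(x)+\lambda u^2\Big)dm(\beta,u)\le J.\tag{19}$$

We show that $m$ is invariant for the filter of the original Gaussian system. Let $\nu(\beta,u)$ be the law of $Ax+Bu+C^\top w$ for independent $x\sim\beta$ and $w\sim N(0,1)$. Put $E^1=\{Cx\ge c\}$ and $E^0=\{Cx<c\}$. Let $f$ be a bounded function of a probability law, Lipschitz for the bounded-Lipschitz metric. Define

$$\Psi_f(\nu)=\sum_{s=0,1}\nu(E^s)\,f\big(\nu(\cdot\mid E^s)\big),$$

where terms with $\nu(E^s)=0$ vanish.

The function $\Psi_f$ is Lipschitz in total variation. Indeed, nonzero positive measures $\alpha,\alpha'$ satisfy $\|\alpha\|\cdot\big\|\alpha/\|\alpha\|-\alpha'/\|\alpha'\|\big\|\le2\|\alpha-\alpha'\|$ in the variation norm.

The $\mathbb P'$-conditional law of $x_{k+1}$ given $s_1,\dots,s_k$ is within expected total variation distance $\varepsilon_k$ of $\nu(\beta_k,u_k)$. Therefore

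$$\big|\mathbb E'f(\beta_{k+1})-\mathbb E'\Psi_f(\nu(\beta_k,u_k))\big|\le K\varepsilon_k .$$

The law $\nu(\beta,u)$ charges both $E^0$ and $E^1$ but not their common boundary. So $\Psi_f(\nu(\beta,u))$ is bounded and continuous in $(\beta,u)$. Averaging over $k$ and using (18) gives

$$\int f(\beta)\,dm=\int\Psi_f(\nu(\beta,u))\,dm .\tag{20}$$

Disintegrate $m=m^0(d\beta)\,m^1(du\mid\beta)$. Consider the controller that draws $u_k$ from $m^1(\cdot\mid\beta_k)$ and updates its internal variable by $\beta_{k+1}=\nu(\beta_k,u_k)(\cdot\mid E^{s_{k+1}})$. Apply it to the original system, with $\beta_0\sim m^0$ and $x_0\sim\beta_0$ given $\beta_0$.

By Bayes' rule, $x_k$ has conditional law $\beta_k$ given $(\beta_k,u_k)$. By (20), $(\beta_k,x_k)$ is a stationary Markov chain. By Birkhoff's theorem and (19), $J_n$ converges a.s. to a shift-invariant limit of mean at most $J$. For a stationary Markov chain, such a limit equals its conditional expectation given the initial state.

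Hence, for some fixed $(\beta_0,x_0)$, the limit is a.s. a constant at most $J$. Fixing the random numbers of this controller gives $J^*(\theta)\le J$. ∎

**Proof of Theorem 1(ii).** If $\theta\in\mathcal S$, Theorem 3 with $\Theta=\{\theta\}$, $\gamma=2$ and $x_0=0$ gives $J_n\le K(1+n^{-1}\sum_{t\le n}d_t^4)$. So $J^*(\theta)<\infty$ by the strong law.

Let $\theta\notin\mathcal S$, and fix a deterministic controller and an initial state. It suffices to show that $|x_k|\to\infty$ in probability. Indeed, the fraction of times $k\le n$ with $|x_k|\le R$ then tends to zero in mean for every $R$. By (F1), $J_n\to\infty$ in probability, so $J^*(\theta)=\infty$.

If $a$ and $b$ share a root $z$ with $|z|\ge1$, then (F3) gives $\zeta x_{k+1}=z\zeta x_k+z^{p-1}w_{k+1}$. The real or imaginary part of $\zeta x_k$ is normal with variance at least $k/2$, which suffices.

Otherwise $M:=M(\theta)\ge2$. Let $z_k\in\mathbb R^d$ be the component of $x_k$ for the eigenvalues outside the unit circle. Then

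$$z_{k+1}=A_u(z_k+vw_{k+1})+B_uu_k,\qquad|\det A_u|=M,$$

and $(A_u,v)$ is controllable by (F3).

For $k\ge d$ and $\sigma\in\{0,1\}^k$, let $g_{k,\sigma}$ be the sub-probability density of $z_k$ on the event $\{(s_1,\dots,s_k)=\sigma\}$. Define

$$\mathcal Q_k=M^k\sum_\sigma\|g_{k,\sigma}\|_2^2 .$$

Each $g_{d,\sigma}$ is dominated by a nondegenerate Gaussian density, so $\mathcal Q_d<\infty$.

Let $\Gamma$ denote convolution with the law of $vw_1$. The sum $g_{k+1,\sigma0}+g_{k+1,\sigma1}$ is the image of $\Gamma g_{k,\sigma}$ under an affine map of determinant $\pm M$. Both summands are nonnegative, so

$$\mathcal Q_k-\mathcal Q_{k+1}\ge M^k\sum_\sigma\big(\|g_{k,\sigma}\|_2^2-\|\Gamma g_{k,\sigma}\|_2^2\big)\ge0.\tag{21}$$

The Fourier multiplier of $\Gamma$ takes values in $[0,1]$. Hence, for every $g\in L^2$ and $r\ge1$,

$$\|g-\Gamma^rg\|_2^2\le r^2\big(\|g\|_2^2-\|\Gamma g\|_2^2\big).$$

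The Cauchy–Schwarz inequality on lines parallel to $v$ gives

$$\int_{|z|\le R}|\Gamma^rg|^2\le K_R\,r^{-1/2}\|g\|_2^2 .$$

There are $2^k\le M^k$ strings $\sigma$. Using Cauchy–Schwarz once more,

$$\mathbb P(|z_k|\le R)^2\le K_R\,2^k\sum_\sigma\int_{|z|\le R}g_{k,\sigma}^2\le K_R\big[r^2(\mathcal Q_k-\mathcal Q_{k+1})+r^{-1/2}\mathcal Q_d\big].$$

By (21), $\mathcal Q_k$ converges. Letting $k\to\infty$ and then $r\to\infty$ completes the proof. ∎

**Proof of Theorem 2.** If $\theta\notin\mathcal S$, Theorem 1 gives $J_n\to\infty=J^*(\theta)$ a.s. So let $\theta\in\mathcal S$.

Almost surely $\sum_{k\le t}|w_k|=O(t)$. By (4), there is an a.s. finite random $R$ with

$$|x_t|\le R^{t+1}\Big(1+\max_{0\le k<t}|u_k|\Big)\quad\text{for all }t .$$

Let $E_j$ be the event that stage $j$ starts and $|x_{t_j}|$ is at most its initial scale. If infinitely many stages occur, (9) shows that $E_j$ holds for all large $j$.

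On the other hand, if $\theta\in\Theta^{(j)}$, the strong Markov property and Lemma 10(iii) give $\mathbb P(E_j\cap\dots\cap E_{j+r})\le2^{-r}$. Since $\theta\in\Theta^{(j)}$ for all large $j$, there are a.s. only finitely many stages.

The last stage raises no alarm, so its set contains $\theta$ by Lemma 10(i). The earlier stages have finite total cost. Lemma 10(ii) now gives $\hat\theta_n\to\theta$ and $\limsup J_n\le J^*(\theta)$ a.s. Theorem 1(i) supplies the matching lower bound. ∎

## 4. Examples

The following examples are analytical.

**Example 1.** For $y_{k+1}=ay_k+bu_k+w_{k+1}$ with $b\ne0$, the optimal cost is finite exactly when $|a|<2$. Algorithm 1 attains it without knowing $a$, $b$, or the sign of $b$. At $|a|=2$, every controller has $J_n\to\infty$ a.s.

**Example 2.** Let $a(z)=(z-1.5)(z-1.3)$ and $b(z)=z-5$. This system is unstable and not minimum phase. Since $M=1.95$, Algorithm 1 identifies it and attains its finite optimal cost. If the pole $1.3$ is moved to $1.4$, then $M=2.1$ and every controller fails, although each pole is smaller than 2.

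**Example 3.** The criterion in Theorem 1(ii) fails without Assumption 3, because an input delay forces a delayed search (compare Ambainis, Bloch and Schweizer, 2002). Take

$$y_{k+1}=ay_k+u_{k-1}+w_{k+1},\qquad\sqrt3<|a|<2 .$$

Fix a deterministic controller and the noise, and vary $y_0$. Given $s_1,\dots,s_k$, the next two bits compare $y_0$ with two numbers that are already fixed. So at most $3^n$ strings of length $2n$ occur.

The set of $y_0$ with $|y_{2n}|\le n$ therefore has measure at most $2n\,3^n|a|^{-2n}$, which is summable. By the Borel–Cantelli lemma, Fubini's theorem and (F2), $J^*=\infty$, although the system is stabilizable and $M<2$.

## 5. Concluding remarks

For Gaussian ARX systems under Assumptions 1–3, not knowing the parameters costs nothing in the long run when the output is seen through a fixed binary sensor. This holds on the whole set of systems for which a finite average cost is possible, and that set has an exact description.

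Algorithm 1 shows that the optimum can be attained, but it searches over finite trees and is not a practical regulator. We give no formula for $J^*$ and no rate of convergence. Efficient designs, regret rates, other noise laws, time-varying references and the case $\lambda=0$ are left open.

## References

Ambainis, A., Bloch, S. A., and Schweizer, D. L. (2002). Delayed binary search, or playing twenty questions with a procrastinator. *Algorithmica*, 32.

Åström, K. J., and Wittenmark, B. (1973). On self tuning regulators. *Automatica*, 9.

Borell, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik*, 12.

Borkar, V. S. (1988). A convex analytic approach to Markov decision processes. *Probability Theory and Related Fields*, 78.

Brockett, R. W., and Liberzon, D. (2000). Quantized feedback stabilization of linear systems. *IEEE Transactions on Automatic Control*, 45.

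Chen, H. F., and Guo, L. (1991). *Identification and Stochastic Adaptive Control*. Birkhäuser.

Delchamps, D. F. (1990). Stabilizing a linear system with quantized state feedback. *IEEE Transactions on Automatic Control*, 35.

Elia, N., and Mitter, S. K. (2001). Stabilization of linear systems with limited information. *IEEE Transactions on Automatic Control*, 46.

Guo, J., Zhang, J. F., and Zhao, Y. (2011). Adaptive tracking control of a class of first-order systems with binary-valued observations and time-varying thresholds. *IEEE Transactions on Automatic Control*, 56.

Han, B., Kostina, V., and Hassibi, B. (2026). Quantized online LQR. arXiv:2604.11930.

Kostina, V., Peres, Y., Ranade, G., and Sellke, M. (2018). Exact minimum number of bits to stabilize a linear system. arXiv:1807.07686.

Kreisselmeier, G. (1996). Stabilization of linear systems in the presence of output measurement saturation. *Systems & Control Letters*, 29.

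Liu, X., Ke, J., Shao, M., and Zhao, Y. (2026). Asymptotically efficient recursive identification under one-bit communications achieving original CRLB. arXiv:2603.11964.

Mårtensson, B. (1985). The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems & Control Letters*, 6.

Nair, G. N., and Evans, R. J. (2004). Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM Journal on Control and Optimization*, 43.

Paes Leme, R., and Schneider, J. (2018). Contextual search via intrinsic volumes. arXiv:1804.03195.

Paouris, G., and Pivovarov, P. (2013). Intrinsic volumes and linear contractions. *Proceedings of the American Mathematical Society*, 141.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press.

Wang, L. Y., Zhang, J. F., and Yin, G. (2003). System identification using binary sensors. *IEEE Transactions on Automatic Control*, 48.

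Yuceel, E., Liberzon, D., and Mitra, S. (2026). Active localization of unstable systems with coarse information. arXiv:2602.06191.

Zhang, L., and Guo, L. (2024). Adaptive tracking control with binary-valued output observations. arXiv:2411.05975.

Zhang, L., Zhao, Y., and Guo, L. (2021). Identification and adaptation with binary-valued observations under non-persistent excitation condition. arXiv:2107.03588.

Zhao, Y., Guo, J., and Zhang, J. F. (2013). Adaptive tracking control of linear systems with binary-valued observations and periodic target. *IEEE Transactions on Automatic Control*, 58.
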